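# Two-Timescale Extragradient Can Orbit Spurious Solutions in Optimal Transport Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious global solutions of the semi-dual optimal transport (OT) problem are not stationary, which suggests that two-timescale extragradient (TTS-EG) should bypass them. We construct an example that marks the limit of this reasoning. The target is uniform on a circle, the potentials form a homogeneous kernel class, and the stationary global solutions are exactly the OT maps. For every timescale ratio $\tau$, there is nevertheless an open set of initializations from which TTS-EG collapses the map to a single point that circles the target forever. We prove this for small square-summable steps and, for kernels of finite rank, for all small steps. The limiting orbit lies at distance $\sqrt{\tau\kappa}$ from the spurious solutions, where $\kappa$ depends only on the kernel. A matching inequality shows that this distance is optimal, including the constant. In a finite-dimensional version of the example, minibatch TTS-EG with batch size $B$ and small step $\gamma$ stays trapped for $\exp(\Omega(B/\gamma))$ iterations with high probability.

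## 1 Introduction

Many neural OT solvers [Rout et al., 2022, Korotin et al., 2023a] train a stochastic map $T$ against a potential $V$ through the problem

$$\max_V\min_T\ \mathcal L(T,V):=\mathbb E\big[c(x,T(x,z))-V(T(x,z))\big]+\int V\,d\nu. \tag{1}$$

Here $x\sim\mu$ is a source point, $z\sim\xi$ is noise, and $\nu$ is the target. A global solution of (1) is *spurious* if its map is not an OT map. Such solutions can exist when the source is singular [Choi et al., 2025, Chu et al., 2026].

Kim, Lee and Kim [2026] proved that a global solution is non-spurious exactly when $\nabla_V\mathcal L$ vanishes there. They therefore proposed solving (1), or its Lagrangian version with the order of optimization reversed, by unregularized TTS-EG. Their experiments support this proposal. Their theorem prevents an algorithm from stopping at a spurious solution, but it does not prevent the algorithm from moving along a family of them. This raises the following question:

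*How far from the spurious solutions does non-stationarity push TTS-EG?*

We answer this question exactly in an example where the equivalence between stationarity and correctness holds. **Spurious solutions can be shadowed by an attracting orbit, whose distance from them is proportional to $\sqrt{\gamma_V/\gamma_T}$.** Here $\gamma_V$ and $\gamma_T$ are the two step sizes. The separation $\gamma_V\ll\gamma_T$ recommended for (1) brings this orbit closer to the spurious solutions. The opposite ordering does not remove it.

The contributions are as follows.

- In Section 3, we construct the orbit and prove that it traps small-step TTS-EG for every timescale ratio. The proof combines a Lyapunov function, valid for infinitely many features, with an exact reduction of the linearized spreading of the map to a damped oscillator.
- In Section 4, we bound the time-averaged marginal error by the distance to the global solutions. The orbit attains this bound with equality.
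- In Section 5, we prove an exponential escape-time bound for minibatch training in finite dimension. For finite-rank kernels, we also show that the trap survives small changes of both marginals.

**Notations.** We identify $\mathbb R^2$ with $\mathbb C$ and write $y=re^{i\theta}$. Dots denote time derivatives, and primes denote derivatives of functions of one variable. We set $P=\mu\times\xi$ and write $W_2$ for the 2-Wasserstein distance. The constant $C$ may change from line to line.

## 2 Background

**Homogeneous Kernel Potentials.** Fix a $C^\infty$ kernel on the circle,

$$k(\theta)=\lambda_0+\sum_{j\ge1}\lambda_j\cos j\theta,\qquad \lambda_j\ge0,\quad \lambda_0,\lambda_1>0.$$

It has *finite rank* if only finitely many $\lambda_j$ are positive, and *full rank* if all are. Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions $v=\bar v+\sum_{j\ge1}(a_j\cos j\theta+b_j\sin j\theta)$ with

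$$\|v\|^2=\frac{\bar v^2}{\lambda_0}+\sum_{j\ge1}\frac{a_j^2+b_j^2}{\lambda_j}<\infty,$$

where modes with $\lambda_j=0$ are omitted. Let $\mathcal H^1=\{v\in\mathcal H:v'\in\mathcal H\}$, with $\|v\|_1^2=\|v\|^2+\|v'\|^2$. We also set

$$\tilde k=k-\lambda_0,\qquad h(\theta)=\sum_{j\ge1}\frac{\lambda_j}{j}\sin j\theta,\qquad \kappa=\sum_{j\ge1}\lambda_j,\qquad \kappa_2=\sum_{j\ge1}j^2\lambda_j.$$

We use the potentials $V(re^{i\theta})=r\,v(\theta)$ with $v\in\mathcal H^1$, and take gradients in $\mathcal H$. Like bias-free ReLU networks, these potentials are positively homogeneous. No $c$-concavity constraint is imposed.

**Transport Maps.** The noise $z$ is uniform on the unit circle. We consider two classes: all *bounded maps* in $L^\infty(P;\mathbb R^2)$, and the *affine maps* $T=y+\sqrt2Az$. Gradients are taken in $L^2(P)$, which for affine maps gives the Euclidean gradient in $(y,A)$. Let $\Pi$ be the identity for the first class and the orthogonal projection onto affine maps for the second.

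**Two-Timescale Extragradient.** Write $Z=(T,v)$, $\tau=\gamma_V/\gamma_T$ and $G=(-\nabla_T\mathcal L,\ \tau\nabla_v\mathcal L)$. TTS-EG is the iteration

$$Z_{n+1}=Z_n+\gamma_nG\big(Z_n+\gamma_nG(Z_n)\big). \tag{2}$$

The semi-dual ordering is $\tau<1$ and the Lagrangian ordering is $\tau>1$. We assume $\gamma_n>0$ and $\Gamma_n:=\sum_{l<n}\gamma_l\to\infty$. Chae et al. [2024] study the local stability of (2) and its avoidance of strict non-minimax points. Their global result assumes a Minty condition, so their theory allows attracting cycles in general.

**Cycles and Mode Collapse.** Hsieh et al. [2021] showed that extragradient and related methods can approach non-critical cycles of polynomial games. Mourrat and Pillaud-Vivien [2026] showed that a mean-field Langevin descent-ascent flow can remain near a cycle of a double-well game.

For generative adversarial networks, Metz et al. [2017] observed collapsed generators hopping around a ring. Becker et al. [2022] constructed an isolated generated point that is propelled along a line by a kernel discriminator. Yang [2022] gave toy examples of collapse caused by a nonsmooth discriminator or by finite learning rates. In neural OT, Korotin et al. [2023b] suggested that maps may fluctuate between fake solutions.

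Our result establishes such behavior for the objective (1) with the optimal potential inside the model. It proves attraction under small perturbations of both the potential and the whole map, and it persists as the steps tend to zero. The closest technical precursor is Benaïm and Gauthier [2017], who found a logarithmic first integral for a self-repelling particle on the circle with kernel $\cos\theta$. The first two terms of our Lyapunov function (9) extend that integral.

## 3 A Collapsed Orbit Attracts TTS-EG

### 3.1 Motivating Example: Circle Target

**Example 3.1.** Let $c(x,y)=\frac12|x-y|^2$, and let $\nu$ be uniform on the unit circle of the plane $\mathcal Y=\mathbb R^2$, in which the maps take values. Let $\mu$ be any law with finite second moment on a subspace perpendicular to $\mathcal Y$. A point mass at the origin is allowed. Every map with $T_\sharp P=\nu$ is then an OT map. Up to an additive constant,

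$$\mathcal L(T,v)=\mathbb E\big[\tfrac12|T|^2-V(T)\big]+\bar v.$$

For $T\ne0$ almost surely, the gradients are

$$\nabla_T\mathcal L=\Pi[T-\nabla V(T)],\qquad \nabla_v\mathcal L=\lambda_0-\mathbb E\big[|T|\,k(\cdot-\arg T)\big]. \tag{3}$$

The characterization of Kim, Lee and Kim [2026] remains valid within these classes.

**Proposition 3.2.** *In Example 3.1, the global solutions of (1) are the pairs $(T,V^\star)$ with $V^\star(y)=|y|$ and $|T|=1$ almost surely. If the maps are affine or $k$ has full rank, a global solution is stationary if and only if $T$ is an OT map. For bounded maps and full-rank $k$, every stationary point with $T\neq0$ almost surely consists of an OT map and $V^\star$.*

In particular, each constant map $T\equiv e^{i\theta}$ gives a spurious, non-stationary global solution. We pair these maps with perturbed potentials:

$$\mathcal C_\tau=\Big\{\big(e^{i\theta},\ 1\pm\sqrt{\tau/\kappa}\;h(\cdot-\theta)\big):\theta\in\mathbb R\Big\}\subset\mathbb R^2\times\mathcal H^1. \tag{4}$$

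Substitution into (3) shows that $\mathcal C_\tau$ consists of two periodic orbits of $\dot Z=G(Z)$, with $\dot\theta=\pm\sqrt{\tau\kappa}$.

### 3.2 The Orbit Attracts for Every Timescale Ratio

Split a map into its mean $y=\mathbb ET$ and its spread $\delta=T-y$, and write $X=(y,v)$.

**Theorem 3.3.** *Consider Example 3.1 with either class of maps, any kernel $k$ as in Section 2, and any $\tau>0$. There are an open set $\mathcal U_\tau\supset\mathcal C_\tau$ in $\mathbb R^2\times\mathcal H^1$ and constants $\eta,c_0,C>0$ with the following property. Suppose that $X_0\in\mathcal U_\tau$, that $\|\delta_0\|_\infty\le\eta$, and that either*

- *(A) $\sum_n\gamma_n^2\le\eta$, or*
- *(B) $k$ has finite rank and $\sup_n\gamma_n\le\eta$.*

*Then the iterates (2) satisfy, for every $n$,*

$$\|\delta_n\|_\infty\le Ce^{-c_0\Gamma_n}\|\delta_0\|_\infty,\qquad W_2\big((T_n)_\sharp P,\nu\big)\ge1. \tag{5}$$

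*Under (A), the distance from $X_n$ to $\mathcal C_\tau$ in $\mathbb R^2\times C^2$ tends to zero. Under (B), its limit superior tends to zero as $\sup_n\gamma_n\to0$, uniformly over these initializations.*

*Sketch of proof.* Constant maps are invariant under the flow, and on them we construct a Lyapunov function that vanishes exactly on $\mathcal C_\tau$. The linearized spread around a moving point $y$ has the form $\alpha\dot y-\dot\alpha y$, where

$$\ddot\alpha+\dot\alpha+q\alpha=0,\qquad q\approx\tau\kappa.$$

The damping comes from the quadratic transport cost, and the restoring force comes from the potential update. Hence the spread decays. Appendix A proves these statements and transfers them to (2). □

Under (A), the transport cost converges to the optimal value, while $W_2^2((T_n)_\sharp P,\nu)\to2$. This is the largest marginal error of any global solution, since the independent coupling of $\nu$ with any law on the circle has mean squared distance $2$. The iterates keep $|T_n|\ge\frac12$, so the singularity of $V$ at the origin plays no role.

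### 3.3 Strong Separation Traps Generic Nearby Potentials

For small $\tau$, the initial potential need not resemble the profile in (4).

**Proposition 3.4.** *There is $\varepsilon_0>0$, depending only on $k$, such that for $\tau\le1/(4\lambda_0)$ the set $\mathcal U_\tau$ can be chosen to contain every $(re^{i\theta},v)$ with*

$$|r-1|+\|v-1\|_1<\varepsilon_0\qquad\text{and}\qquad v'(\theta)^2\ge2\kappa\tau.$$

Thus every pair in a fixed neighborhood of the constant spurious solutions, outside the hypersurface $v'(\theta)=0$, belongs to $\mathcal U_\tau$ for all small $\tau$. The admissible spread and step sizes still depend on $\tau$.

## 4 The Distance $\sqrt{\tau\kappa}$ Is Optimal

We measure the distance to the global solutions by

$$\Delta(T,v)=\big\||T|-1\big\|_{L^2(P)}+\sup_{y\ne0}|\nabla V(y)-\nabla V^\star(y)|.$$

By (3), $\|\nabla_v\mathcal L\|$ is the maximum mean discrepancy between $T_\sharp P$ and $\nu$ for the homogeneous kernel. The next theorem is a quantitative form, along trajectories, of the principle that non-stationarity excludes spurious solutions.

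**Theorem 4.1.** *In Example 3.1, let $\gamma_n\to0$. Suppose that the iterates (2) are bounded in $L^\infty\times\mathcal H^1$ and that $|T_n|$ is uniformly bounded away from zero. Then*

$$\limsup_{N\to\infty}\frac1{\Gamma_N}\sum_{n<N}\gamma_n\Big(\tau\|\nabla_v\mathcal L(Z_n)\|^2-\Delta(Z_n)^2\Big)\le0. \tag{6}$$

*Every trajectory of Theorem 3.3(A) attains equality, with $\|\nabla_v\mathcal L(Z_n)\|^2\to\kappa$ and $\Delta(Z_n)\to\sqrt{\tau\kappa}$.*

*Proof.* For large $n$, Taylor expansion gives

$$\mathcal L(Z_{n+1})-\mathcal L(Z_n)=\gamma_n\big(\tau\|\nabla_v\mathcal L(Z_n)\|^2-\|\nabla_T\mathcal L(Z_n)\|_{L^2}^2\big)+O(\gamma_n^2).$$

The loss is bounded along the trajectory, and $\Gamma_N^{-1}\sum_{n<N}\gamma_n^2\to0$. Since $|T-\nabla V^\star(T)|=\big||T|-1\big|$, we also have $\|\nabla_T\mathcal L\|_{L^2}\le\Delta$. Summing proves (6).

On $\mathcal C_\tau$, we have $\nabla_v\mathcal L=-\tilde k(\cdot-\theta)$, whose squared norm is $\kappa$. Moreover,

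$$\Delta^2=\max\big((v-1)^2+v'^2\big)=\frac\tau\kappa\max\big(h^2+\tilde k^2\big).$$

The vector $(h,\tilde k)=\sum_j\lambda_j(j^{-1}\sin j\theta,\cos j\theta)$ has length at most $\kappa$, with equality at $\theta=0$. Hence $\Delta^2=\tau\kappa$ on $\mathcal C_\tau$. The limits follow from Theorem 3.3. □

In particular, any such trajectory with $\|\delta_n\|_\infty\to0$ and $|y_n|\to1$ satisfies $\limsup\Delta(Z_n)\ge\sqrt{\tau\kappa}$. It cannot settle closer to the global solutions than the orbit (4) does.

## 5 The Trap Is Robust to Minibatches and Small Perturbations

With affine maps and finite-rank $k$, both players have finitely many parameters. Replacing $G$ in (2) by its average over $B$ independent samples $(x,z,y)\sim\mu\times\xi\times\nu$ gives Algorithm 1 of Kim, Lee and Kim [2026].

**Theorem 5.1.** *Consider Example 3.1 with affine maps, finite-rank $k$, and any $\tau>0$. There are $\eta,c_0,C>0$ such that, if $X_0\in\mathcal U_\tau$, $\|\delta_0\|_\infty\le\eta$ and $\sup_n\gamma_n\le\eta$, then for all $B\ge1$ and $N\le\infty$,*

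$$\Pr\Big[W_2\big((T_n)_\sharp P,\nu\big)\ge1\ \text{for all }n\le N\Big]\ge1-C\sum_{n<N}e^{-c_0B/\gamma_n}.$$

For a constant step $\gamma$, the method therefore stays trapped for $e^{c_0B/(2\gamma)}$ iterations, except with probability $Ce^{-c_0B/(2\gamma)}$.

**Proposition 5.2.** *Fix either class of maps, a finite-rank $k$, and $\tau>0$. There is $\eta>0$ with the following property. Replace $\mu$ by any law on the disc of radius $\eta$ about the origin of $\mathcal Y$, and $\nu$ by any $\hat\nu$ with $W_2(\hat\nu,\nu)\le\eta$. If $X_0\in\mathcal U_\tau$, $\|\delta_0\|_\infty\le\eta$ and $\sup_n\gamma_n\le\eta$, then the iterates (2) satisfy $W_2((T_n)_\sharp P,\hat\nu)\ge1-\eta$ for every $n$.*

Both perturbed marginals may be absolutely continuous. For finite-rank kernels, the failure thus requires neither singular data nor exact rotational symmetry.

## 6 Conclusion

Even when stationarity identifies the OT maps among the global solutions, TTS-EG can collapse from an open set of initializations, under either ordering of the timescales. In our example, non-stationarity keeps collapsed trajectories at distance $\sqrt{\tau\kappa}$ from the spurious solutions, and an attracting orbit realizes this distance. A convergence theorem for unregularized TTS-EG therefore needs further assumptions on the initialization, the parameterization or the steps.

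**Limitations and Future Work.** The example has a planar target, smooth homogeneous kernels and a small initial spread. For kernels of infinite rank and a constant step $\gamma$, we do not prove permanent trapping: Theorem 3.3(A) gives only $\Omega(\gamma^{-2})$ iterations. Adam and networks with trained hidden layers are outside our analysis.

## A Proofs in Section 3

Since $k$ is smooth, $\|v\|_{C^m}\le C_m\|v\|$ for every $m$, and $\theta\mapsto k(\cdot-\theta)$ is smooth into $\mathcal H^1$. Hence $G$ and its first two derivatives are bounded on bounded subsets of $L^\infty\times\mathcal H^1$ on which $|T|$ is bounded away from zero.

### A.1 Proof of Proposition 3.2

Both classes contain the constant maps, so

$$\min_T\mathcal L(T,v)=\bar v-\tfrac12(\max v)_+^2\le\bar v-\tfrac12(\bar v)_+^2\le\tfrac12.$$

Equality holds throughout exactly when $v\equiv1$. Since $\mathcal L(T,1)=\frac12+\frac12\mathbb E(|T|-1)^2$, the description of the global solutions follows. By (3), every OT map paired with $V^\star$ is stationary.

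Suppose that $k$ has full rank. Then $\nabla_v\mathcal L=0$ says that the image of the measure $|T|\,dP$ under $\arg T$ is the uniform probability measure. If $|T|=1$, this means $T_\sharp P=\nu$.

At a general stationary point with bounded maps, the law of $\arg T$ therefore has full support. The equation $T=\nabla V(T)$ gives $v'(\arg T)=0$ and $|T|=v(\arg T)$. So $v$ is constant, and $\mathbb E|T|=1$ forces $v\equiv1$ and $|T|=1$.

Finally, suppose that $|y+\sqrt2Az|=1$ on the unit circle. Separating odd and even parts in $z$ gives $A^\top y=0$ and $2A^\top A=(1-|y|^2)I$. If $y=0$, then $\sqrt2A$ is orthogonal and $T$ is an OT map. Otherwise $A$ is singular, hence zero. The resulting constant map is not stationary because $\lambda_1>0$. □

### A.2 The Flow of Constant Maps

For $T\equiv re^{i\theta}$, put $s=v(\theta)-r$ and $p=v'(\theta)$. The flow $\dot Z=G(Z)$ becomes

$$\dot r=s,\qquad \dot\theta=p/r,\qquad \dot v=\tau\big(\lambda_0-r\,k(\cdot-\theta)\big). \tag{7}$$

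Write this system as $\dot X=f(X)$, with flow $\varphi_t$. Define

$$\beta(r)=1+\frac{\lambda_0}{\kappa}\Big(1-\frac1r\Big),\qquad q=\tau\kappa\beta(r).$$

At the current angle, $\dot v(\theta)=-rq$ and $\dot v'(\theta)=0$. Therefore

$$\dot s=-s-rq+p^2/r,\qquad \dot p=v''(\theta)\,p/r. \tag{8}$$

Choose $r_0\in(0,\frac18]$, depending only on $k$, such that $|\beta-1|\le\frac14$ for $|r-1|\le r_0$. On the open set $D=\{|r-1|<r_0,\ p\ne0\}$, define

$$\omega=\log\frac{p^2}{\tau\kappa r^2},\qquad \zeta=\omega-\log\beta,\qquad M=\frac{1}{\kappa\beta}\,\frac{\zeta}{e^\zeta-1},\qquad w=v'-\frac p\kappa\,\tilde k(\cdot-\theta),$$

where $\zeta/(e^\zeta-1)$ equals $1$ at $\zeta=0$. Our Lyapunov function is

$$\mathcal E=\tfrac12\|w\|^2+\frac{\tau r^2}{2}(e^\omega-1-\omega)+\tau\int_1^r u\log\beta(u)\,du+\tfrac12Ms^2. \tag{9}$$

Since $\beta$ is increasing and $\beta(1)=1$, all four terms are nonnegative. They vanish together exactly on $\mathcal C_\tau$.

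**Lemma A.1.** *Along (7) in $D$, we have $\dot{\mathcal E}=-(M-\frac12\dot M)s^2$. Moreover,*

$$\frac{|\dot M|}{M}\le\frac{2|v''(\theta)|}{r}+2\Big(\frac1r+\frac{\beta'}{\beta}\Big)|s|,\qquad |v''(\theta)|\le\sqrt{\kappa_2}\,\|w\|,\qquad |v(\theta)-\bar v|\le\sqrt\kappa\,\|w\|. \tag{10}$$

*Proof.* We have $\langle v',\tilde k(\cdot-\theta)\rangle=p$ and $\|\tilde k\|^2=\kappa$. Thus $\|v'\|^2=\|w\|^2+\tau r^2e^\omega$, and

$$\mathcal E=\tfrac12\|v'\|^2-\frac{\tau r^2}{2}(1+\omega)+\tau\int_1^r u\log\beta(u)\,du+\tfrac12Ms^2. \tag{11}$$

The reproducing property gives $\langle v',k'(\cdot-\theta)\rangle=-v''(\theta)$. By (7) and (8),

$$\frac{d}{dt}\tfrac12\|v'\|^2=\tau r\,v''(\theta),\qquad \dot\omega=\frac{2(v''(\theta)-s)}{r}.$$

The first three terms of (11) therefore have total derivative $-\tau rs\omega+\tau rs\log\beta=-\tau rs\zeta$.

Next, (8) reads $\dot s+s=rq(e^\zeta-1)$, so $M(\dot s+s)=\tau r\zeta$. It follows that

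$$\dot{\mathcal E}=-Ms(\dot s+s)+Ms\dot s+\tfrac12\dot Ms^2=-\big(M-\tfrac12\dot M\big)s^2.$$

The function $(e^\zeta-1)/\zeta=\int_0^1e^{u\zeta}du$ has logarithmic derivative in $(0,1)$. Hence $|\dot M|/M\le|\dot\zeta|+(\beta'/\beta)|s|$, which gives the first bound in (10).

Finally, $k'$ and $h$ are odd and so are orthogonal to $\tilde k$. Comparing Fourier coefficients gives

$$v''(\theta)=-\langle w,k'(\cdot-\theta)\rangle,\qquad v(\theta)-\bar v=-\langle w,h(\cdot-\theta)\rangle.$$

Since $\|k'\|^2=\kappa_2$ and $\|h\|^2\le\kappa$, the other two bounds follow. □

For small $\tau$, the function $\mathcal E$ controls $r$ only weakly, so we supplement it. If $\tau\lambda_0\le\frac14$, let $\sigma\in(0,\frac12]$ solve $\sigma(1-\sigma)=\tau\lambda_0$, and put

$$b=r-1,\qquad a=\bar v-1-\sigma b,\qquad \mathcal N=\max\big\{\sqrt{2\kappa\mathcal E},\ |a|,\ |b|/4\big\}.$$

If $\tau\lambda_0>\frac14$, put $\mathcal N=\sqrt{2\kappa\mathcal E}$. In both cases $\mathcal N$ vanishes exactly on $\mathcal C_\tau$.

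**Lemma A.2.** *There is $\varepsilon>0$ such that $K=\{X\in D:\mathcal N\le2\varepsilon\}$ is closed, bounded, forward invariant, and at positive distance from the complement of $D$. On $K$, the quantities $|p|$ and $M$ are bounded away from zero, $\mathcal N$ is nonincreasing along the flow, and*

$$|r-1|\le r_0/2,\qquad |\dot M|\le M,\qquad (q-\tau\kappa)^2\le q/4. \tag{12}$$

*For $\tau\lambda_0\le\frac14$, the number $\varepsilon$ depends only on $k$.*

*Proof.* **Step 1. Choice of $\varepsilon$.** We arrange that (12) holds whenever $\mathcal N\le3\varepsilon$.

If $\tau\lambda_0>\frac14$, then (9) shows that $r-1$, $\omega$, $\|w\|$ and $s$ tend to zero uniformly as $\mathcal N\to0$. So (10) gives (12) for small $\varepsilon$.

If $\tau\lambda_0\le\frac14$, put $\tilde v=v(\theta)-\bar v$. From $\dot{\bar v}=-\tau\lambda_0b$ we obtain

$$\dot a=-\sigma(a+\tilde v),\qquad \dot b=s=-(1-\sigma)b+a+\tilde v. \tag{13}$$

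By (10), $|\tilde v|\le\sqrt{2\kappa\mathcal E}\le\mathcal N$. Hence $|r-1|\le4\mathcal N$, $|s|\le6\mathcal N$ and $|v''(\theta)|\le\sqrt{\kappa_2/\kappa}\,\mathcal N$. Also

$$\frac{(q-\tau\kappa)^2}{q}\le\frac{\kappa(\beta-1)^2}{4\lambda_0\beta}.$$

So a suitable $\varepsilon$ can be chosen depending only on $k$.

**Step 2. Bounds.** On $\{\mathcal N\le3\varepsilon\}$, formula (9) bounds $\|w\|$ and $|\omega|$. Thus $|p|$ and $M$ are bounded above and away from zero. It follows that $s$, $\|v'\|$ and $\bar v=r+s-(v(\theta)-\bar v)$ are bounded. Together with $|r-1|\le r_0/2$, this shows that both this set and $K$ are closed, bounded, and separated from the complement of $D$.

**Step 3. Invariance.** While $\mathcal N\le3\varepsilon$, Lemma A.1 gives

$$\dot{\mathcal E}\le-\tfrac12Ms^2. \tag{14}$$

Let $\mathcal N_0\le2\varepsilon$ be the initial value of $\mathcal N$. When $\tau\lambda_0\le\frac14$, inequality (14) keeps $|\tilde v|\le\mathcal N_0$. The first equation of (13) then keeps $|a|\le\mathcal N_0$, and the second keeps $|b|\le4\mathcal N_0$ because $1-\sigma\ge\frac12$. In either case $\mathcal N$ cannot increase, so the solution stays in $K$ for all time. □

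We define $\mathcal U_\tau=\{X\in D:\mathcal N<\varepsilon\}$.

**Proof of Proposition 3.4.** Let $\rho=|r-1|+\|v-1\|_1<r_0$. Then $r^2\max(1,\beta)\le2$, so $p^2\ge2\kappa\tau$ implies $\omega,\zeta\ge0$ and $M\le1/(\kappa\beta)$. The second term of (11) is negative. Since $\tau\le1/(4\lambda_0)$, each of the other terms is at most $C\rho^2$, with $C$ depending only on $k$. Hence $\mathcal N\le C\rho$, which is less than $\varepsilon$ for small $\rho$. □

**Lemma A.3.** *Let $S_0=2\pi\sqrt{2/(\tau\kappa)}$. If a solution of (7) has $|r-1|\le r_0$ and $s\equiv0$ on an interval of length at least $S_0$, then it lies in $\mathcal C_\tau$ on that interval.*

*Proof.* The radius is constant, and (8) gives $p^2=r^2q$. So $\dot\theta$ is a constant $\Omega$ with $\Omega^2=q\ge\tau\kappa/2$, and the point completes a full turn. Put

$$g_t=v_t-\frac{\tau r}{\Omega}\,h(\cdot-\theta_t).$$

Since $h'=\tilde k$, equation (7) gives $\dot g_t=\tau\lambda_0(1-r)$. Taking the interval to start at time $0$, we find

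$$r=v_t(\theta_t)=g_0(\theta_t)+t\,\tau\lambda_0(1-r).$$

Comparing the two ends of a full turn gives $r=1$, and then $g_0\equiv1$. This is (4). □

### A.3 The Linearized Spread Decays

Let $J(X)=I-\nabla^2V(y)$. For $X\in K$, let $\Psi_t$ solve $\dot\Psi_t=-J(\varphi_tX)\Psi_t$ with $\Psi_0=I$.

**Lemma A.4.** *There are $C,c_1>0$ such that $\|\Psi_t\|\le Ce^{-c_1t}$ for all $X\in K$ and $t\ge0$.*

*Proof.* Homogeneity of $V$ gives $Jy=y$. Differentiating $\dot y=\nabla V(y)-y$ and using $\dot v(\theta)=-rq$ and $\dot v'(\theta)=0$ gives $\ddot y=-J\dot y-qy$.

Let $\alpha$ solve $\ddot\alpha+\dot\alpha+q\alpha=0$, and set $d=\alpha\dot y-\dot\alpha y$. Then

$$\dot d=\alpha\ddot y-\ddot\alpha y=-\alpha J\dot y+\dot\alpha y=-Jd.$$

On $K$, the vectors $y$ and $\dot y$ are bounded, and $|\det(y,\dot y)|=r|p|$ is bounded away from zero. So every solution of $\dot d=-Jd$ has this form, and $|d|$ is uniformly comparable to $|(\alpha,\dot\alpha)|$.

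The form $Q=\dot\alpha^2+\alpha\dot\alpha+(\frac12+\tau\kappa)\alpha^2$ is positive definite. By (12),

$$\dot Q=-\dot\alpha^2-q\alpha^2+2(\tau\kappa-q)\alpha\dot\alpha\le-\tfrac12(\dot\alpha^2+q\alpha^2).$$

Since $q\ge\frac34\tau\kappa$, the form $Q$ decays exponentially at a uniform rate. □

### A.4 From the Flow to the Iteration

We compare the iteration with the flow over blocks of fixed duration, as is standard in stochastic approximation [Benaïm, 1999]. From now on, $\|\delta\|$ denotes the $L^\infty$ norm.

Choose $\varrho\le\frac18$ such that the closed $\varrho$-neighborhood of $K$ lies in $D$ and $\mathcal E$ has bounded derivative on it. The *tube* is the set where $\operatorname{dist}(X,K)\le\varrho$ and $\|\delta\|\le\varrho$. In the tube we have $|y|\ge\frac34$, so

$$|T|\ge\tfrac58,\qquad W_2(T_\sharp P,\nu)\ge\sqrt{1+|y|^2}-\|\delta\|\ge1. \tag{15}$$

The projection $\Pi$ is bounded on $L^\infty$ and fixes both constants and $J\delta$. Since $\mathbb E\delta=0$, Taylor expansion shows that the $X$- and $\delta$-components of $G$ are

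$$f(X)+O(\|\delta\|)\qquad\text{and}\qquad -J(X)\delta+O(\|\delta\|^2).$$

The look-ahead step changes $X$ by $O(\gamma_n)$ and $\delta$ by $O(\gamma_n\|\delta_n\|)$. For $Z_n$ in the tube and $\gamma_n$ small, the iteration (2) therefore has the form

$$\begin{aligned}X_{n+1}&=X_n+\gamma_n\big[f(X_n)+O(\gamma_n+\|\delta_n\|)+e_n^X\big],\\ \delta_{n+1}&=\delta_n+\gamma_n\big[-J(X_n)\delta_n+O\big((\gamma_n+\|\delta_n\|)\|\delta_n\|\big)+e_n^\delta\big],\end{aligned} \tag{16}$$

with $e_n=(e_n^X,e_n^\delta)=0$. We allow nonzero errors $e_n$ for use in Appendix B.

Fix $S\ge S_0$ such that $\|\Psi_t\|\le\frac14$ for $t\ge S$, and assume $\gamma_n\le1$. Let $n_0=0$, and let $n_{i+1}$ be the first index with $\Gamma_{n_{i+1}}-\Gamma_{n_i}\ge S$. For the block $I_i=[n_i,n_{i+1})$, put

$$\epsilon_i=\max_{m\in I_i}\Big\|\sum_{n=n_i}^{m}\gamma_ne_n\Big\|,\qquad \ell_i=\sum_{n\in I_i}\gamma_n^2+\|\delta_{n_i}\|+\epsilon_i.$$

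**Lemma A.5.** *There are $c_2,C_2>0$, depending on $S$, with the following property. If $X_{n_i}\in K$ and $\ell_i\le c_2$, then $Z_n$ stays in the tube for $n_i\le n\le n_{i+1}$, and*

$$\|\delta_n\|\le C_2(\|\delta_{n_i}\|+\epsilon_i),\qquad \|X_n-\varphi_{\Gamma_n-\Gamma_{n_i}}X_{n_i}\|\le C_2\ell_i,\qquad \|\delta_{n_{i+1}}\|\le\tfrac12\|\delta_{n_i}\|+C_2\epsilon_i.$$

*Proof.* The block has duration at most $S+1$. We first work up to and including the first exit from the tube. Summing the second line of (16) and applying the discrete Grönwall inequality gives the first bound.

The exact flow has local truncation error $O(\gamma_n^2)$. Subtracting it from the first line of (16), summing, and applying Grönwall again gives the second bound. For small $c_2$, these two bounds rule out an exit.

Finally, compare $\delta_n$ with $\Psi_{\Gamma_n-\Gamma_{n_i}}\delta_{n_i}$, where $\Psi$ is taken along the flow from $X_{n_i}$. The coefficient matrices differ by $O(\ell_i)$. The remainders and truncation errors sum to at most $C\ell_i(\|\delta_{n_i}\|+\epsilon_i)$. A third application of Grönwall gives

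$$\|\delta_{n_{i+1}}\|\le\tfrac14\|\delta_{n_i}\|+C\ell_i(\|\delta_{n_i}\|+\epsilon_i)+C\epsilon_i.$$

This yields the last bound for small $c_2$. □

### A.5 Proof of Theorem 3.3

Here $\epsilon_i=0$ for all $i$.

**Step 1. Trapping under (A).** As long as the blocks start in $K$, Lemmas A.2 and A.5 give

$$\|\delta_{n_i}\|\le2^{-i}\|\delta_0\|,\qquad \mathcal N(X_{n_{i+1}})^2\le\mathcal N(X_{n_i})^2+C\ell_i.$$

The numbers $\ell_i$ over these blocks sum to at most $3\eta$. Choose $\eta$ so that $3\eta\le c_2$ and $C\eta\le\varepsilon^2$. By induction, every block starts in $K$. Since $\Gamma_n\le(i+1)(S+1)$ on the $i$-th block, Lemma A.5 and (15) give (5).

**Step 2. Convergence under (A).** Consider the exact flow segment that starts at $X_{n_i}$ and has the duration of the $i$-th block. By (14) and Lemma A.5,

$$\mathcal E(X_{n_{i+1}})\le\mathcal E(X_{n_i})-\tfrac12\int Ms^2\,dt+C\ell_i,$$

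where the integral is taken along this segment. Since $\mathcal E\ge0$, $\sum_i\ell_i<\infty$, and $M$ is bounded below, the integrals $\int s^2dt$ tend to zero.

The segments are bounded and equi-Lipschitz in $\mathbb R^2\times\mathcal H^1$, which embeds compactly in $\mathbb R^2\times C^2$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the durations converge and the segments converge uniformly in $\mathbb R^2\times C^2$. The limit solves (7) with $s\equiv0$ for a time at least $S_0$. By Lemma A.3, it lies in $\mathcal C_\tau$. Since $\ell_i\to0$, the iterates approach $\mathcal C_\tau$ as well.

**Step 3. Trapping under (B).** Now $K$ is compact. By (14), Lemma A.3 and LaSalle's invariance principle, $\mathcal N(\varphi_tX)$ decreases to zero for every $X\in K$. By Dini's theorem, the convergence is uniform on $K$.

Enlarge $S$ so that $\mathcal N\circ\varphi_t\le\varepsilon$ on $K$ for $t\ge S$. Lemma A.5 then gives

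$$X_{n_i}\in K,\quad \ell_i\le c_2\quad\Longrightarrow\quad\mathcal N(X_{n_{i+1}})^2\le\varepsilon^2+C\ell_i. \tag{17}$$

Inductively, $\ell_i\le(S+1)\sup_n\gamma_n+2^{-i}\|\delta_0\|$. For small $\eta$, every block therefore starts in $K$, and (5) follows as in Step 1.

**Step 4. Accuracy under (B).** Given $\varepsilon'\in(0,\varepsilon)$, choose $S'\ge S$ such that $\mathcal N\circ\varphi_t\le\varepsilon'$ on $K$ for $t\ge S'$. By Step 3, there are indices at which $X_n\in K$ and $\|\delta_n\|$ is arbitrarily small. Restart the argument at such an index with blocks of duration $S'$.

If $\sup_n\gamma_n$ is small enough in terms of $\varepsilon'$, then $\mathcal N\le2\varepsilon'$ at all later block starts. Since $\mathcal N$ is nonincreasing along the flow, $\mathcal N\le3\varepsilon'$ between them. By compactness, the sets $\{\mathcal N\le3\varepsilon'\}$ shrink to $\mathcal C_\tau$ as $\varepsilon'\to0$. □

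## B Proofs in Section 5

Let $k$ have finite rank, and take $S$ as in Step 3 above. By Lemma A.5 and (17), there are $\eta_1,\epsilon_*>0$ such that, for sufficiently small steps,

$$X_{n_i}\in K,\quad\|\delta_{n_i}\|\le\eta_1,\quad\epsilon_i\le\epsilon_*\quad\Longrightarrow\quad X_{n_{i+1}}\in K,\quad\|\delta_{n_{i+1}}\|\le\eta_1, \tag{18}$$

and the block stays in the tube. Indeed, first choose $\eta_1$ small, and then choose $\epsilon_*\le\min\{\eta_1,\eta_1/(2C_2)\}$. We take $\eta\le\eta_1$ below.

**Proof of Theorem 5.1.** The minibatch field $\hat G_n$ is an average of $B$ independent unbiased terms. On a neighborhood of the tube, these terms are uniformly bounded and Lipschitz. Hence the update is $Z_{n+1}=Z_n+\gamma_n(G(Z_n)+e_n)$, where

$$e_n=\hat G_n(Z_n)-G(Z_n)+O(\gamma_n).$$

This has the form (16). Only errors produced before the first exit from the tube enter the proof of Lemma A.5, so we set all later errors to zero.

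The $O(\gamma_n)$ terms contribute at most $C(S+1)\eta\le\epsilon_*/2$ to $\epsilon_i$, provided $\eta$ is small. The remaining partial sums form a finite-dimensional martingale. At step $n$, it has $B$ increments, each of size at most $C\gamma_n/B$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives constants $c_3,c_0>0$ with

$$\Pr[\epsilon_i>\epsilon_*]\le C\exp\Big(-\frac{c_3B}{\sum_{n\in I_i}\gamma_n^2}\Big)\le C\sum_{n\in I_i}e^{-c_0B/\gamma_n}.$$

The second inequality uses $\sum_{I_i}\gamma_n^2\le(S+1)\max_{I_i}\gamma_n$. The same estimate applies to a final block truncated at $N$. A union bound, together with (18) and (15), proves the theorem. □

**Proof of Proposition 5.2.** Changing the marginals adds to $G$ the constant vector

$$\Big(\Pi x,\ \ \tau\int|y|\,k(\cdot-\arg y)\,d(\hat\nu-\nu)(y)\Big).$$

Its norm is $O(\eta)$, because $|x|\le\eta$ and $y\mapsto|y|\,k(\cdot-\arg y)$ is Lipschitz into $\mathcal H^1$. The constants in (16) do not depend on $\mu$. So (16) holds with $\|e_n\|\le C\eta$, and hence $\epsilon_i\le C(S+1)\eta\le\epsilon_*$ for small $\eta$. By (18), the iterates never leave the tube. The claim follows from (15) and the triangle inequality. □
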